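\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fs}{f^{\star}}
\newcommand{\clip}[1]{[#1]_M}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Minimax Learning Rates for Kernel-Based Expectile Regression\\ at All Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In risk management, conditional expectiles are needed at levels $\tau$ close to $0$ or $1$, where the
known learning rates for kernel methods deteriorate. We determine the optimal dependence on the sample
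size $n$ and on $c_\tau=\min\{\tau,1-\tau\}$ jointly. For bounded responses and an expectile of Besov
smoothness $\alpha\neq d/2$, a support vector machine whose kernel is a sum of Gaussians achieves the
excess risk $c_\tau^{\min\{2\alpha,d\}/(2\alpha+d)}\,n^{-2\alpha/(2\alpha+d)}$ whenever this is below
the trivial bound $c_\tau$. This improves the rate of Farooq and Steinwart by a power of $c_\tau$ and
removes its logarithmic factor. We show that a single Gaussian kernel with polynomially decaying
regularization cannot achieve this gain. We also find the minimax excess risk, up to constants, for all
$n$, all $\tau$ and all $\alpha\ne d/2$, even if the response has only $q\geq 2$ conditional moments.
It has two regimes if $\alpha>d/2$, and up to four if $\alpha<d/2$. For $\alpha=d/2$ our upper and
lower bounds differ by a factor $\log(1/c_\tau)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

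Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an independent sample from an unknown distribution $P$ on
$X\times\R$. For a level $\tau\in(0,1)$, the asymmetric least squares (ALS) loss of
\cite{NP87} is
\begin{equation}\label{eq:loss}
 L_\tau(y,t):=(y-t)\,\psi(y-t)\,,\qquad
 \psi(r):=\begin{cases}(1-\tau)\,r & \text{if } r<0\,,\\ \tau\, r&\text{if } r\geq 0\,.\end{cases}
\end{equation}
The risk $\mathcal R(f):=\E_P L_\tau(y,f(x))$ is minimized by the conditional $\tau$-expectile $\fs$,
and we write $\ex(f):=\mathcal R(f)-\mathcal R(\fs)$ for the excess risk. Expectiles serve as risk
measures, see \cite{BKMR14}, and in this role one is mainly interested in levels for which
\[
 c_\tau:=\min\{\tau,1-\tau\}
\]
is small.

Given a kernel $k$ on $X$ with reproducing kernel Hilbert space (RKHS) $H$ and norm $\norm{\cdot}_k$,
the support vector machine (SVM) for expectiles, see \cite{FS17,YZZ18}, is
\begin{equation}\label{eq:svm}
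 f_{D,\lambda}:=\arg\min_{f\in H}\ \lambda\norm{f}_k^2+\frac1n\sum_{i=1}^nL_\tau(y_i,f(x_i))\,.
\end{equation}
Farooq and Steinwart \cite{FS19} analysed \eqref{eq:svm} for the Gaussian kernel
$k_\gamma(x,x'):=\exp(-\gamma^{-2}\norm{x-x'}_2^2)$ on a bounded subset of $\R^d$. For bounded responses
and $\fs$ of Besov smoothness $\alpha\geq1$, they bounded the excess risk of the clipped SVM by a multiple of
\begin{equation}\label{eq:old}
 (\log n)^{d+1}\,n^{-\frac{2\alpha}{2\alpha+d}}\,.
\end{equation}
This sharpened the least squares result of \cite{ES13}, and for $\tau=1/2$ it was later extended to data
of low intrinsic dimension in \cite{HS21}. For least squares regression, rates without a logarithm are
available under various assumptions, for Sobolev kernels \cite{SHS09,HL26} as well as for Gaussian
kernels of fixed width \cite{LR25}. For a fixed $\tau$, minimax rates in location-scale models were
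obtained in \cite{ZY23}.

In all these results the level is fixed. The constant that the proof in \cite{FS19} places in front of
\eqref{eq:old} contains negative powers of $c_\tau$, and a further factor $c_\tau^{-1}$ appears when the
excess risk is converted into a squared $L_2$-error. Levels that tend to $1$ have been studied in extreme value
theory, see \cite{DGS18,GSU21,GSU22}, where $nc_\tau$ plays the role of the sample size. These works prove limit
theorems under regular variation of the tail. To our knowledge, the minimax rate of nonparametric expectile
regression as a function of both $n$ and $\tau$ has not been determined before.

Our first goal is to improve \eqref{eq:old}. We keep the method \eqref{eq:svm}, but we use a weighted sum
of Gaussian kernels with dyadic widths. For bounded responses and $\alpha\ne d/2$,
Theorem~\ref{thm:rates} gives the expected excess risk
\begin{equation}\label{eq:new}
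 c_\tau^{\frac{\min\{2\alpha,d\}}{2\alpha+d}}\;n^{-\frac{2\alpha}{2\alpha+d}}
\end{equation}
with a constant that is independent of $n$ and $\tau$, whenever \eqref{eq:new} is at most $c_\tau$.
An excess risk of order $c_\tau$ is achieved by a constant function, so no relevant level is excluded.
Theorem~\ref{thm:tv} shows that validation gives \eqref{eq:new}, up to an additive term $n^{-1}\log n$,
with exponential confidence and without knowledge of $\alpha$. The change of the kernel is needed. Indeed,
by Theorem~\ref{thm:single}, the SVM of \cite{FS19} gains no power of $c_\tau$, for any width and any
polynomially decaying $\lambda$.

Our second goal is to find the best rate that any method can achieve. For $\alpha>d/2$ it is
\eqref{eq:new}, and the optimal squared $L_2$-error is $(nc_\tau)^{-2\alpha/(2\alpha+d)}$. For $\alpha<d/2$,
Theorem~\ref{thm:minimax} shows that the minimax excess risk is of the order
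\begin{equation}\label{eq:phases}
 \begin{cases}
  (c_\tau/n)^{\frac{2\alpha}{2\alpha+d}} & \text{if }\ n^{-\frac{\alpha}{\alpha+d}}\le c_\tau\,,\\[2pt]
  c_\tau\,(nc_\tau)^{-\frac{\alpha}{d}} & \text{if }\ n^{-\frac{\alpha}{d-\alpha}}\le c_\tau\le n^{-\frac{\alpha}{\alpha+d}}\,,\\[2pt]
  n^{-\frac{2\alpha}{d}} & \text{if }\ n^{-\frac{2\alpha}{d}}\le c_\tau\le n^{-\frac{\alpha}{d-\alpha}}\,,\\[2pt]
  c_\tau & \text{if }\ c_\tau\le n^{-\frac{2\alpha}{d}}\,.
 \end{cases}
\end{equation}
The first line is attained by the SVM, and the next two by one pass of stochastic gradient descent with a
kernel from the same family. In fact, we determine the minimax rates for responses with $q$ conditional
moments, for every $q\in[2,\infty]$. The effective sample size is then $nc_\tau^{q/(q-1)}$.

Section~\ref{sec:loss} collects the properties of the ALS loss that we need, including a variance bound that
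does not depend on $\tau$. Section~\ref{sec:rates} states the oracle inequality, the learning rates and the
lower bounds. All proofs are given in Section~\ref{sec:proofs}.

\section{Properties of the ALS Loss Function: Score and Variance Bounds}\label{sec:loss}

From now on we write $c:=c_\tau$ and $z=(x,y)$, and we denote the positive and negative parts of a number
$a$ by $a^+$ and $a^-$. In this section $X$ is any measurable space and $\E_Py^2<\infty$. The expectile is
characterized by the fact that the \emph{score} $\xi(z):=\psi(y-\fs(x))$ satisfies $\E(\xi\,|\,x)=0$, see
\cite{NP87}. We split the excess loss into a linear term and a remainder $B$ by setting
\begin{equation}\label{eq:B}
 B(z,t):=L_\tau(y,t)-L_\tau(y,\fs(x))+2\xi(z)\,(t-\fs(x))\,,\qquad \phi(z,t):=\xi(z)-\psi(y-t)\,.
\end{equation}
Then $\ex(f)=\E_PB(z,f(x))$ for all $f\in L_2(P_X)$.

\begin{Lemma}\label{lem:B}
For every $z$, the function $B(z,\cdot)$ is convex and $\sqrt{B(z,\cdot)}$ is $1$-Lipschitz. With
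$u:=t-\fs(x)$ we have
\[
 c\,u^2\le B(z,t)\le u^2\qquad\text{and}\qquad \phi(z,t)^2\le B(z,t)\le 2u\,\phi(z,t)\,.
\]
\end{Lemma}

Integration gives the calibration inequality of \cite{FS19} in the form
\begin{equation}\label{eq:calib}
 c\,\norm{f-\fs}_{L_2(P_X)}^2\le\ex(f)\le\norm{f-\fs}_{L_2(P_X)}^2\,.
\end{equation}
The bound $\phi^2\le B$ is the self-bounding property of smooth non-negative functions, cf.~\cite{SST10}.

In the following we fix $M>0$ and $q\in[2,\infty]$, and we assume that for $P_X$-almost all $x$
\begin{equation}\label{eq:noise}
 |\fs(x)|\le M\qquad\text{and}\qquad\norm{y}_{L_q(P(\cdot|x))}\le M\,.
\end{equation}
For $q=\infty$ this just means $|y|\le M$. We write $\clip t:=\max\{-M,\min\{t,M\}\}$ for the clipped value
of $t$. By Lemma~\ref{lem:B}, clipping does not increase $B(z,\cdot)$, and hence $\ex(\clip f)\le\ex(f)$,
also for unbounded responses. Finally, we define
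\begin{equation}\label{eq:vm}
 v:=c^{\frac{q-2}{q-1}}\qquad\text{and}\qquad m:=n\,c^{\frac q{q-1}}\,,
\end{equation}
where $v=c$ and $m=nc$ if $q=\infty$. Note that $vm=nc^2$, $v\geq c$ and $m\le nc$.

\begin{Lemma}\label{lem:score}
Assume \eqref{eq:noise}. Then the following statements hold.
\begin{itemize}
 \item[i)] $\E(|\xi|\,|\,x)\le4Mc$ and $\E(\xi^2\,|\,x)\le8M^2v$ almost surely.
 \item[ii)] The constant function $M$, if $\tau\geq1/2$, or $-M$, if $\tau<1/2$, has excess risk at most $16M^2c$.
 \item[iii)] If $q=\infty$, then all measurable $f:X\to[-M,M]$ satisfy
 \[
  \E_P\big(L_\tau(y,f(x))-L_\tau(y,\fs(x))\big)^2\le72M^2\,\ex(f)\,.
 \]
\end{itemize}
\end{Lemma}

The variance bound of \cite{FS19} has the constant $16(1-c)^2c^{-1}M^2$ in place of $72M^2$.

\section{Oracle Inequality, Learning Rates and Lower Bounds}\label{sec:rates}

Let $X:=[0,1]^d$. We measure the capacity of a bounded kernel $k$ on $X$ by a worst-case version of the
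effective dimension of \cite{CD07}, namely
\[
 \cN(k):=\sup_{N\geq1}\ \sup_{x_1,\dots,x_N\in X}\ \tr\big(\mathbf k\,(\mathbf k+N)^{-1}\big)\,,
 \qquad \mathbf k:=(k(x_i,x_j))_{i,j\le N}\,.
\]
The usual effective dimension for the regularization parameter $\lambda$ corresponds to $\cN(k/\lambda)$.

\begin{Theorem}\label{thm:dim}
There is a constant $C_d$ such that for all integers $j\geq0$ and all $t>0$ we have
\[
 \cN\big(t\,2^{jd}\,k_{2^{-j}}\big)\le C_d\,2^{jd}\min\{t,\ \log^d(e+t)\}\,.
\]
\end{Theorem}

To describe smoothness, let $\Pi_0$ be the orthogonal projection of $L_2(\R^d)$ onto the frequencies
$\norm\omega_2\le1$, and for $j\geq1$ let $\Pi_j$ be the projection onto $2^{j-1}<\norm\omega_2\le2^j$.
For $\alpha>0$,
\[
 \norm f_{B^\alpha_{2,\infty}}:=\sup_{j\geq0}\,2^{j\alpha}\norm{\Pi_jf}_{L_2(\R^d)}
\]
is equivalent to the norm of the Besov space $B^\alpha_{2,\infty}(\R^d)$ defined by moduli of smoothness, see
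\cite{Triebel83}. This space contains the Sobolev space $W_2^\alpha(\R^d)$. We fix $G\geq1$ and denote by
$\cP$ the set of all distributions $P$ on $X\times\R$ such that
\begin{itemize}
 \item the moment condition \eqref{eq:noise} holds,
 \item $P_X$ has a Lebesgue density that is bounded by $G$,
 \item $\fs$ has an extension to $\R^d$, again denoted by $\fs$, with $\norm{\fs}_{B^\alpha_{2,\infty}}\le M$.
\end{itemize}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$, $d$, $M$ and $G$.
In particular, \emph{these constants never depend on $n$ or $\tau$}.

We now define the kernels. For $\lambda\in(0,1]$ let $J:=\lceil(2\alpha)^{-1}\log_2(1/\lambda)\rceil$. Given a
non-empty set $S\subset\{0,\dots,J\}$, we put
\begin{equation}\label{eq:kernel}
 K:=\sum_{j=0}^JK_j\,,\qquad K_j:=a_j\,2^{j(d-2\alpha)}\,k_{2^{-j}}\,,\qquad a_j:=(1+\dist(j,S))^2\,.
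\end{equation}
Sums of kernels over several scales have been used before, see for example \cite{Opfer06,XCLL13}. The purpose
of the weights in \eqref{eq:kernel} is to keep the norm of a good approximation of $\fs$ bounded, without
enlarging the capacity at the scales in $S$. The first property is expressed by the approximation error function
\[
 \cA_k(\lambda):=\inf_{f\in H}\ \lambda\norm f_k^2+\ex(f)\,.
\]

\begin{Theorem}\label{thm:approx}
Let $P\in\cP$ and $\lambda\in(0,1]$, and let $K$ be given by \eqref{eq:kernel}. Then
\[
 \sum_{j=0}^J\norm{\Pi_j\fs}_{K_j}^2\le3M^2|S|\,,\qquad
 \Big\lVert\fs-\sum_{j=0}^J\Pi_j\fs\Big\rVert_{L_2(P_X)}^2\lesssim\lambda\,,\qquad
 \cA_K(\lambda)\lesssim|S|\,\lambda\,.
\]
\end{Theorem}

Our oracle inequality holds for every bounded measurable kernel with a separable RKHS. It is proved by a
leave-one-out argument, in the tradition of \cite{Zhang03}. For $\tau=1/2$ it has the same form as the bound for
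ridge regression in \cite{MR22}. The point here is the way in which $c$ enters.

\begin{Theorem}\label{thm:oracle}
Assume \eqref{eq:noise}, let $\lambda>0$, and put $\kappa:=\sup_{x\in X}k(x,x)/(n\lambda)$. Then the SVM
\eqref{eq:svm} satisfies
\[
 \E_{D\sim P^n}\,\ex(f_{D,\lambda})\le2(1+\kappa)^2\Big(\cA_k(\lambda)+16M^2\,\frac cm\,\cN\Big(\frac{c\,k}{\lambda}\Big)\Big)\,.
\]
\end{Theorem}

To state the learning rates, we define
\[
 r_n:=\begin{cases}c\,m^{-\frac{2\alpha}{2\alpha+d}}&\text{if }\alpha\geq d/2\,,\\[2pt]
 (c^2/m)^{\frac{2\alpha}{2\alpha+d}}&\text{if }\alpha<d/2\,,\end{cases}
 \qquad\qquad
 \ell_\tau:=\begin{cases}1&\text{if }\alpha\neq d/2\,,\\ \log_2(1/c)&\text{if }\alpha=d/2\,.\end{cases}
\]
For $q=\infty$, the rate $r_n$ equals \eqref{eq:new}.

\begin{Theorem}\label{thm:rates}
Let $\alpha>0$, $q\in[2,\infty]$, $n\geq1$ and $\tau\in(0,1)$ satisfy $\ell_\tau r_n\le c$. Put $\lambda:=r_n$,
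$J_0:=\lceil(2\alpha)^{-1}\log_2(c/\lambda)\rceil$ and
\[
 S:=\{J_0\}\ \text{ if }\alpha>\tfrac d2\,,\qquad S:=\{J_0,\dots,J\}\ \text{ if }\alpha=\tfrac d2\,,\qquad
 S:=\{J\}\ \text{ if }\alpha<\tfrac d2\,.
\]
Then the SVM \eqref{eq:svm} with the kernel \eqref{eq:kernel} satisfies
\[
 \sup_{P\in\cP}\ \E_{D\sim P^n}\,\ex(f_{D,\lambda})\lesssim\ell_\tau\,r_n\,.
\]
\end{Theorem}

If $\ell_\tau r_n>c$, the same bound holds for the constant function of Lemma~\ref{lem:score}. Note that
Theorem~\ref{thm:rates} needs neither clipping nor knowledge of $M$. For $\alpha>d/2$ we may also take $J=\infty$
in \eqref{eq:kernel}. The bound then holds for \emph{every} marginal distribution $P_X$ on $X$, if $\fs$ is
understood to be the continuous version of the Besov function.

The parameters in Theorem~\ref{thm:rates} depend on $\alpha$. For bounded responses we select them by
training and validation, as in \cite{SC08,FS19}. In addition we train on disjoint blocks, which is a classical
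way of boosting the confidence, see for example \cite{SSSS10}.

\begin{Definition}\label{def:tv}
Let $q=\infty$ and $n\geq4$. Let $D_1$ consist of the first $n_1:=\lfloor n/2\rfloor$ observations and $D_2$ of the
others, and put $A_n:=\{i/\log n:1\le i\le\lceil\log^2n\rceil\}\cup\{d/2\}$. For each $s\in\{1,2,4,\dots\}$ with
$s\le n_1$, fix $s$ disjoint blocks of $D_1$ of size $\lfloor n_1/s\rfloor$. On each block, compute the SVM of
Theorem~\ref{thm:rates} for each smoothness in $A_n$ for which the condition of that theorem holds at this block
size, and clip it at $M$. Among these functions and the two constants $\pm M$, the \emph{training validation SVM}
$f_D^{\mathrm{TV}}$ is one with the smallest empirical $L_\tau$-risk on $D_2$.
\end{Definition}

\begin{Theorem}\label{thm:tv}
Let $q=\infty$. For all $\alpha>0$, $\tau\in(0,1)$, $P\in\cP$, $n\geq4$ and $\varrho\geq1$, we have
\[
 \ex(f_D^{\mathrm{TV}})\lesssim\varrho\,\Big(\ell_\tau\,c_\tau^{\frac{\min\{2\alpha,d\}}{2\alpha+d}}\,
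 n^{-\frac{2\alpha}{2\alpha+d}}+\frac{\log n}{n}\Big)
\]
with probability at least $1-3e^{-\varrho}$. The term $n^{-1}\log n$ can be omitted if
$nc_\tau\geq(\log n)^{1+2\alpha/d}$.
\end{Theorem}

For $\alpha<d/2$ and very small $c$, the rate $r_n$ can be improved to
\[
 \tilde r_n:=c\,m^{-\frac\alpha d}+n^{-\frac{2\alpha}d}\,.
\]
To this end we replace the minimization in \eqref{eq:svm} by one pass of stochastic gradient descent,
\begin{equation}\label{eq:sgd}
 f_1:=0\,,\qquad f_{i+1}:=f_i+\eta\,\psi\big(y_i-\clip{f_i(x_i)}\big)\,K(x_i,\cdot)\,,\qquad
 f_D^{\mathrm{SG}}:=\frac1n\sum_{i=1}^n\clip{f_i}\,.
\end{equation}

\begin{Theorem}\label{thm:sgd}
Let $\alpha<d/2$ and $q\in[2,\infty]$. There is an $\eta_0>0$, depending only on $\alpha,d,M,G$, with the following
property. Assume that $\lambda:=\tilde r_n\le c$. Put $I:=\min\{J,\lceil d^{-1}\log_2m\rceil\}$ and
$\eta:=\eta_0/(n\lambda)$, and let $K$ be the kernel \eqref{eq:kernel} for $S:=\{I,J\}$. Then
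\[
 \sup_{P\in\cP}\ \E_{D\sim P^n}\,\ex(f_D^{\mathrm{SG}})\lesssim\tilde r_n\,.
\]
\end{Theorem}

The next theorem shows that these upper bounds give the minimax rate. We write
\[
 \cM:=\inf_{f_D}\sup_{P\in\cP}\E_{D\sim P^n}\ex(f_D)\,,\qquad
 \cM_2:=\inf_{f_D}\sup_{P\in\cP}\E_{D\sim P^n}\norm{f_D-\fs}_{L_2(P_X)}^2\,,
\]
where the infima are taken over all measurable learning methods.

\begin{Theorem}\label{thm:minimax}
For all $n\geq1$, $\tau\in(0,1)$ and $q\in[2,\infty]$, the following statements hold.
\begin{itemize}
 \item[i)] If $\alpha>d/2$, then $\cM\asymp\min\{c,r_n\}$ and $\cM_2\asymp\min\{1,m^{-2\alpha/(2\alpha+d)}\}$.
 \item[ii)] If $\alpha<d/2$, then $\cM\asymp\min\{c,r_n,\tilde r_n\}$.
 \item[iii)] If $\alpha=d/2$, then $\min\{c,r_n\}\lesssim\cM\lesssim\min\{c,\ r_n\log_2(1/c)\}$.
\end{itemize}
\end{Theorem}

For $q=\infty$, a comparison of the three terms in ii) gives \eqref{eq:phases}. By i), for $\alpha>d/2$ the expectiles at
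levels $\tau_n$ can be estimated consistently in $L_2$, uniformly over $\cP$, if and only if
$nc_{\tau_n}^{q/(q-1)}\to\infty$.

It remains to explain why we use more than one width. Depending on $P$, the curvature of the conditional risk at
$\fs(x)$ can be of any order between $c$ and $1$. A large curvature makes the approximation error expensive, and a
small curvature makes the estimation error expensive. A single width cannot handle both cases.

\begin{Theorem}\label{thm:single}
Let $q=\infty$ and $b\geq1$, and let $f_{D,\lambda,\gamma}$ be the SVM \eqref{eq:svm} with kernel $k_\gamma$. There is an
$n_0=n_0(\alpha,d,b)$ such that for all $n\geq n_0$, all $\tau$ with $c_\tau\geq n^{-\alpha/(2\alpha+d)}$, all
$\gamma\in(0,1]$ and all $\lambda\geq n^{-b}$ we have
\[
 \sup_{P\in\cP}\ \E_{D\sim P^n}\,\ex\big(\clip{f_{D,\lambda,\gamma}}\big)\gtrsim
 (\log n)^{-\max\{4\alpha,7d\}}\;n^{-\frac{2\alpha}{2\alpha+d}}\,.
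\]
\end{Theorem}

We close this section with a comparison with \cite{FS19}. For a fixed level, Theorems~\ref{thm:rates} and
\ref{thm:tv} remove the factor $(\log n)^{d+1}$ from \eqref{eq:old} for all $\alpha>0$, including $\alpha=d/2$, and
Theorem~\ref{thm:tv} has the same dependence on $\varrho$ as the adaptive result in \cite{FS19}. For
$c_\tau=n^{-a}$ with $0<a\le\alpha/(2\alpha+d)$, Theorem~\ref{thm:single} shows that we gain a power of $n$ over the
worst-case risk of the estimator in \cite{FS19}, and not only over its analysis. For unbounded responses, \cite{FS19}
assumes tails of exponential type and loses a further power of $\log n$. Theorem~\ref{thm:rates} needs two moments
and loses no logarithm in $n$.

There are also restrictions. Our bounds for fixed parameters hold in expectation, and we prove exponential
confidence only for the validated SVM and bounded responses. We measure smoothness with respect to the Lebesgue
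measure, as in \cite{ES13}, whereas \cite{FS19} formulates the Besov condition with respect to $P_X$. Finally,
we do not know the exact power of $\log(1/c_\tau)$ at $\alpha=d/2$, and we have not determined $\cM_2$ for
$\alpha\le d/2$.

\section{Proofs}\label{sec:proofs}

Since $L_\tau(y,t)=L_{1-\tau}(-y,-t)$, we may assume throughout that $\tau=1-c\geq1/2$.

\subsection{\textit{Proofs of Section \ref{sec:loss}}}

\begin{proof}[Proof of Lemma \ref{lem:B}]
The function $\phi:=\phi(z,\cdot)$ is continuous and piecewise linear with slopes in $[c,1]$, and it vanishes at
$\fs(x)$. Moreover, $B(z,t)=2\int_{\fs(x)}^t\phi(s)\,ds$. This gives convexity, $cu^2\le B\le u^2$ and $B\le2u\phi$.
Next, $\phi(t)^2=2\int_{\fs(x)}^t\phi(s)\phi'(s)\,ds\le B(z,t)$. Hence the derivative $\phi/\sqrt B$ of $\sqrt B$ has
modulus at most $1$ for $t\ne\fs(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
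i) We condition on $x$ and put $\epsilon:=y-\fs(x)$. Then $\norm\epsilon_{L_q}\le2M$, $|\xi|\le|\epsilon|$ and
$\xi^-=c\,\epsilon^-$. Since $\xi$ is centred, $\E\xi^+=\E\xi^-\le2Mc$. With $\theta:=(q-2)/(q-1)$, H\"older's inequality
yields
\[
 \E\xi^2\le(\E|\xi|)^\theta\,\norm\xi_{L_q}^{2-\theta}\le(4Mc)^\theta(2M)^{2-\theta}\le8M^2v\,.
\]
ii) Let $u:=M-\fs(x)\in[0,2M]$. From $\psi(r)=cr+(\tau-c)r^+$ we get $\phi(z,M)\le cu+\xi^+$. Therefore
$B(z,M)\le4M(2Mc+\xi^+)$, whose expectation is at most $16M^2c$.

iii) With $u:=f(x)-\fs(x)$ the excess loss is $B-2\xi u$, and $0\le B\le4M^2$. By i) and \eqref{eq:calib}, its second
moment is at most $2\E B^2+8\E\xi^2u^2\le8M^2\ex(f)+64M^2c\,\E u^2\le72M^2\ex(f)$.
\end{proof}

\subsection{\textit{Proofs of Section \ref{sec:rates}}}

We use the following standard facts. If $f$ and $f'$ lie in the RKHSs of $k$ and $k'$, then
$\norm{f+f'}_{k+k'}^2\le\norm f_k^2+\norm{f'}_{k'}^2$, and $\norm f_{tk}^2=t^{-1}\norm f_k^2$ for $t>0$. The RKHS of
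a restricted kernel consists of the restricted functions, with the smallest norm of an extension, see
\cite{Aronszajn50}. On $\R^d$, the Gaussian RKHS consists of the continuous $f\in L_2(\R^d)$ for which
\begin{equation}\label{eq:fourier}
 \norm f_{k_\gamma}^2=(\pi\gamma^2)^{-d/2}\int_{\R^d}|\mathcal Ff(\omega)|^2\,e^{\gamma^2\norm\omega_2^2/4}\,d\omega
\end{equation}
is finite, where $\mathcal F$ is the unitary Fourier transform, see \cite[Theorem 10.12]{Wendland05}. The next lemma is a
local polynomial approximation of the kind that underlies the entropy bound in \cite{VZ09}.

\begin{Lemma}\label{lem:taylor}
Let $f$ belong to the RKHS of $k_\gamma$ on $\R^d$, let $Q$ be a cube of side length at most $\gamma$, and let $p$ be
the Taylor polynomial of $f$ of degree less than $\nu$ at the centre of $Q$. Then
$\sup_Q|f-p|\le e^{6d-\nu/2}\norm f_{k_\gamma}$.
\end{Lemma}

\begin{proof}
By Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:fourier}, the square of a $\nu$-th derivative
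of $f$ along a unit vector is at most $\norm f_{k_\gamma}^2$ times the $2\nu$-th moment of the normal law
$N(0,2\gamma^{-2})$. This moment equals $\gamma^{-2\nu}(2\nu)!/\nu!$. By Taylor's formula,
\[
 \sup_Q|f-p|^2\le\binom{2\nu}{\nu}\frac{d^\nu}{\nu!}\norm f_{k_\gamma}^2\le\frac{(4d)^\nu}{\nu!}\norm f_{k_\gamma}^2
 \le e^{4ed-\nu}\norm f_{k_\gamma}^2\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
For all bounded kernels $k,k'$ on $X$ we have
\begin{equation}\label{eq:Nprop}
 \cN(k)\le\sup_{x\in X}k(x,x)\,,\qquad\cN(k)\le\dim H\,,\qquad\cN(k+k')\le\cN(k)+\cN(k')\,.
\end{equation}
The first two bounds are immediate. The third holds because $(\mathbf k+\mathbf k'+N)^{-1}$ is dominated by both
$(\mathbf k+N)^{-1}$ and $(\mathbf k'+N)^{-1}$.

Let $\gamma:=2^{-j}$. The first bound in \eqref{eq:Nprop} gives $\cN(t\gamma^{-d}k_\gamma)\le t\gamma^{-d}$. Now divide $X$
into $\gamma^{-d}$ cubes of side length $\gamma$, and put $\nu:=\lceil\log(e+t)\rceil$. In the RKHS of $k_\gamma$ on
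$\R^d$, the functions whose derivatives of order less than $\nu$ vanish at all centres form a closed subspace of
codimension at most $\gamma^{-d}\nu^d$. Let $k''$ be its kernel and $k':=k_\gamma-k''$ the kernel of its orthogonal
complement. Since $k''(x,x)$ is the supremum of $f(x)^2$ over the unit ball of the subspace, Lemma~\ref{lem:taylor}
gives $k''(x,x)\le e^{12d}/t$ on $X$. By \eqref{eq:Nprop},
$\cN(t\gamma^{-d}k_\gamma)\le\gamma^{-d}(\nu^d+e^{12d})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Since $e^{1/4}\le\pi^{d/2}$, formula \eqref{eq:fourier} gives
$\norm{\Pi_j\fs}_{k_{2^{-j}}}^2\le2^{jd}\norm{\Pi_j\fs}_{L_2}^2\le M^22^{j(d-2\alpha)}$. Thus
$\norm{\Pi_j\fs}_{K_j}^2\le M^2/a_j$, and $\sum_j1/a_j\le|S|\sum_{i\in\mathbb Z}(1+|i|)^{-2}\le3|S|$. The function
$f^\circ:=\sum_{j\le J}\Pi_j\fs$ therefore satisfies $\norm{f^\circ}_K^2\le3M^2|S|$, and
\[
 \norm{\fs-f^\circ}_{L_2(P_X)}^2\le GM^2\sum_{j>J}2^{-2j\alpha}\lesssim2^{-2J\alpha}\le\lambda\,.
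\]
The bound on $\cA_K(\lambda)$ now follows from \eqref{eq:calib}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $z_1,\dots,z_{n+1}$ be independent with law $P$. We write $\Lambda:=n\lambda$, $\Phi_i:=k(x_i,\cdot)$,
$\xi_i:=\xi(z_i)$ and $B_i:=B(z_i,\cdot)$. Let $\hat f$ minimize
$F(f):=\Lambda\norm f_k^2+\sum_{i=1}^{n+1}L_\tau(y_i,f(x_i))$ over $H$, and let $f^{(i)}$ be the minimizer when the
$i$-th summand is omitted. Put $t_i:=\hat f(x_i)$ and $s_i:=f^{(i)}(x_i)$. Since $f^{(i)}$ has the law of $f_{D,\lambda}$
and is independent of $z_i$,
\begin{equation}\label{eq:loo}
 (n+1)\,\E\,\ex(f_{D,\lambda})=\E\sum_iB_i(s_i)\,.
\end{equation}
Define $A:=\Lambda+c\sum_i\Phi_i\otimes\Phi_i$ and $h_i:=\langle\Phi_i,A^{-1}\Phi_i\rangle$. These depend only on
$x_1,\dots,x_{n+1}$, and $\sum_ih_i=\tr\mathbf k(c\mathbf k+n\lambda)^{-1}\le\frac{n+1}{cn}\cN(ck/\lambda)$.
Lemma~\ref{lem:score} and $v/(cn)=c/m$ give
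\begin{equation}\label{eq:lev}
 \E\sum_ih_i\xi_i^2\le(n+1)\,8M^2\,\frac cm\,\cN(ck/\lambda)\,.
\end{equation}

We first bound $\sum_iB_i(t_i)$. The function $f\mapsto F(f)-\langle f,Af\rangle$ is convex, so that
$F(f)\geq F(\hat f)+\langle f-\hat f,A(f-\hat f)\rangle$ for all $f\in H$. By \eqref{eq:B}, $F(f)$ equals
$\Lambda\norm f_k^2+\sum_iB_i(f(x_i))-2\langle Z,f\rangle$ up to an additive constant, where $Z:=\sum_i\xi_i\Phi_i$.
Using $2\langle Z,g\rangle-\langle g,Ag\rangle\le\langle Z,A^{-1}Z\rangle$ for $g=\hat f-f$, we obtain
\[
 \sum_iB_i(t_i)\le\Lambda\norm f_k^2+\sum_iB_i(f(x_i))+\langle Z,A^{-1}Z\rangle\,.
\]
Given $x_1,\dots,x_{n+1}$, the $\xi_i$ are independent and centred. Taking expectations and then the infimum over $f$
gives
\begin{equation}\label{eq:insample}
 \E\sum_iB_i(t_i)\le(n+1)\,\cA_k(\lambda)+\E\sum_ih_i\xi_i^2\,.
\end{equation}

Next we compare $s_i$ with $t_i$. The first order condition for $\hat f$ is
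\begin{equation}\label{eq:foc}
 \Lambda\hat f=\sum_j\psi(y_j-\hat f(x_j))\,\Phi_j\,.
\end{equation}
We subtract the corresponding equation for $f^{(i)}$. Since the difference quotients of $\psi$ lie in $[c,1]$, there
are $w_j\in[c,1]$ with
\[
 \Big(\Lambda+\sum_{j\ne i}w_j\,\Phi_j\otimes\Phi_j\Big)(\hat f-f^{(i)})=\psi(y_i-t_i)\,\Phi_i\,.
\]
Hence $|t_i-s_i|\le b_i\,|\psi(y_i-t_i)|$, where $b_i:=\langle\Phi_i,(A-c\,\Phi_i\otimes\Phi_i)^{-1}\Phi_i\rangle\le\kappa$.
The Sherman--Morrison formula gives $h_i=b_i/(1+cb_i)$, and thus $b_i^2\le(1+\kappa)^2h_i$. By Lemma~\ref{lem:B} we have
$|\psi(y_i-t_i)|\le|\xi_i|+\sqrt{B_i(t_i)}$ and consequently
$\sqrt{B_i(s_i)}\le(1+\kappa)\sqrt{B_i(t_i)}+b_i|\xi_i|$. It follows that
\[
 B_i(s_i)\le2(1+\kappa)^2\big(B_i(t_i)+h_i\xi_i^2\big)\,.
\]
Together with \eqref{eq:loo}, \eqref{eq:insample} and \eqref{eq:lev}, this proves the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
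We have $0\le J_0\le J$ and $|S|\lesssim\ell_\tau$. By Theorems~\ref{thm:approx} and \ref{thm:oracle}, it suffices to show
\begin{equation}\label{eq:toshow}
 K(x,x)\lesssim n\lambda\qquad\text{and}\qquad\cN(cK/\lambda)\lesssim\ell_\tau\,m\lambda/c\,.
\end{equation}

Let $\alpha<d/2$. Then $\lambda^{1+d/(2\alpha)}=c^2/m$, and therefore
\[
 K(x,x)=\sum_{j\le J}(1+J-j)^22^{j(d-2\alpha)}\lesssim2^{J(d-2\alpha)}\lesssim\lambda^{1-\frac d{2\alpha}}
 =\frac{m\lambda^2}{c^2}\le n\lambda\,,
\]
where the last step uses $m\le nc$ and $\lambda\le c$. By \eqref{eq:Nprop}, we also get
$\cN(cK/\lambda)\le cK(x,x)/\lambda\lesssim m\lambda/c$.

Let $\alpha\geq d/2$. Then $2^{J_0d}\asymp m^{d/(2\alpha+d)}=m\lambda/c$. We have $cK_j/\lambda=t_j2^{jd}k_{2^{-j}}$ with
$t_j\le a_j2^{-2\alpha(j-J_0)}$. We apply Theorem~\ref{thm:dim}, using the logarithmic bound for $j\le J_0$ and the linear
bound for $j>J_0$. By \eqref{eq:Nprop},
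\[
 \cN(cK/\lambda)\lesssim\sum_{j\le J_0}2^{jd}(1+J_0-j)^d+2^{J_0d}\sum_{J_0<j\le J}a_j\,2^{-(2\alpha-d)(j-J_0)}
 \lesssim\ell_\tau\,2^{J_0d}\,.
\]
Moreover, $K(x,x)\lesssim(1+J_0)^3+\ell_\tau\lesssim2^{J_0d}\lesssim n\lambda$, where for $\alpha=d/2$ we used
$\ell_\tau\le c/\lambda\le2^{J_0d}$. This proves \eqref{eq:toshow}.

We record two by-products. First, all constants above stay bounded when $\alpha$ ranges over a compact subset of
$(0,\infty)\setminus\{d/2\}$. Second, for $\alpha>d/2$ the bounds \eqref{eq:toshow} remain true for $J=\infty$. In that case
$\sum_j\Pi_j\fs$ converges in the RKHS of $K$, hence uniformly on $X$, to the continuous version of $\fs$. Thus
$\cA_K(\lambda)\le3M^2\lambda$ for every $P_X$, which proves the remark after the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
We first show that, with probability at least $1-e^{-\varrho}$, some candidate $f$ of Definition~\ref{def:tv} satisfies
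\begin{equation}\label{eq:good}
 \ex(f)\lesssim\varrho\,(\ell_\tau r_n+n^{-1})\,.
\end{equation}
By Lemma~\ref{lem:score}, the constant $M$ does so if $nc\le1$, if $\varrho>n_1/2$, or if $n$ is bounded in terms of
$\alpha$ and $d$. We exclude these cases. If $\alpha=d/2$, let $\alpha':=\alpha$. Otherwise we pick
$\alpha'\in A_n\cap[\alpha-1/\log n,\alpha]$, which for large $n$ lies in a fixed compact interval around $\alpha$ that avoids $0$
and $d/2$. Then $\norm{\fs}_{B^{\alpha'}_{2,\infty}}\le M$.

Let $s\in[\varrho,2\varrho)$ be a power of two. The corresponding block size is at least $n/(12\varrho)$. Let $r'$ be the
rate \eqref{eq:new} for this sample size and for the smoothness $\alpha'$. The exponents in \eqref{eq:new} are Lipschitz
functions of $\alpha$, and $c>1/n$, so that $r'\lesssim\varrho r_n$. If $\ell_\tau r'>c$, the constant $M$ again satisfies
\eqref{eq:good}. Otherwise, Theorem~\ref{thm:rates} and Markov's inequality show that each of the $s$ clipped SVMs for $\alpha'$
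satisfies \eqref{eq:good} with probability at least $1-e^{-1}$. They are independent, so all of them fail with probability at
most $e^{-s}\le e^{-\varrho}$.

Now we condition on $D_1$. Let $\ex_{D_2}(f)$ be the average of $L_\tau(y,f(x))-L_\tau(y,\fs(x))$ over $D_2$. The summands
are bounded by $4M^2$ in modulus, and the number of candidates is polynomial in $n$. By Lemma~\ref{lem:score}~iii),
Bernstein's inequality and a union bound, with probability at least $1-2e^{-\varrho}$ all candidates satisfy
\[
 |\ex_{D_2}(f)-\ex(f)|\le\tfrac12\ex(f)+CM^2(\varrho+\log n)/n
\]
with an absolute constant $C$. Since $f_D^{\mathrm{TV}}$ minimizes $\ex_{D_2}$, we get
$\ex(f_D^{\mathrm{TV}})\le3\ex(f)+4CM^2(\varrho+\log n)/n$ for every candidate $f$. With \eqref{eq:good} this proves the
bound. The last assertion follows from $nr_n\geq(nc)^{d/(2\alpha+d)}$.
\end{proof}

The next proof starts from the usual regret analysis of online gradient descent, see \cite{Zinkevich03,SST10}. That
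analysis pays for the second moment of the score at every scale. At the fine scales we pay only for its first moment.
This is possible because Gaussian kernels are pointwise non-negative and because the negative part of $\psi$ is of order $c$.

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Let $\eta_0\le1$. The hidden constants in this proof do not depend on $\eta_0$. Put $\rho:=m^{-\alpha/d}$, so that
$c\rho\le\lambda\le c$ and $m\geq1$. We split
\[
 K':=\sum_{j\le I}K_j\,,\quad K'':=\sum_{I<j\le J}K_j\,,\quad f':=\sum_{j\le I}\Pi_j\fs\,,\quad
 f'':=\sum_{I<j\le J}\Pi_j\fs\,,\quad f^\circ:=f'+f''\,.
\]
Theorem~\ref{thm:approx} gives $\norm{f'}_{K'}+\norm{f''}_{K''}\lesssim1$. Since $2^{Id}\lesssim m$ and
$\lambda\geq n^{-2\alpha/d}$,
\begin{equation}\label{eq:diag}
 K'(x,x)\lesssim2^{I(d-2\alpha)}\lesssim m\rho^2\,,\qquad K(x,x)\lesssim2^{J(d-2\alpha)}\lesssim n\lambda\,.
\end{equation}
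If $I=J$, then $K''$ and $f''$ vanish. Otherwise $2^{-I\alpha}\le\rho$. In both cases
\begin{equation}\label{eq:fine}
 \int K''(x,\cdot)\,dP_X\le G\pi^{d/2}\sum_{I<j\le J}a_j2^{-2j\alpha}\lesssim\rho^2\,,\qquad
 \norm{f''}_{L_2(P_X)}\lesssim\rho\,.
\end{equation}

\emph{Reduction to a regret.} We write $g_i:=\psi(y_i-\clip{f_i(x_i)})$, $\xi_i:=\xi(z_i)$, $\phi_i:=\xi_i-g_i$,
$B_i:=B(z_i,\clip{f_i(x_i)})$ and $\Sigma:=\sum_i\E B_i\le4M^2n$. By convexity, $\E\,\ex(f_D^{\mathrm{SG}})\le\Sigma/n$.
Since $|\fs|\le M$, we have $\phi_i\cdot(f_i(x_i)-\clip{f_i(x_i)})\geq0$. Lemma~\ref{lem:B} therefore gives
\[
 B_i\le2\phi_i\,(f_i-\fs)(x_i)\le2\phi_i\,(f_i-f^\circ)(x_i)+\tfrac12B_i+2(f^\circ-\fs)^2(x_i)\,.
\]
For a vector $b\in\R^n$, a kernel $k$ and a function $f$ in its RKHS, we define
\[
 R(b,k,f):=\sum_ib_if(x_i)-\frac\eta2\sum_{i\ne l}b_ib_l\,k(x_i,x_l)\,.
\]
By \eqref{eq:sgd}, $\sum_ig_i\,(f^\circ-f_i)(x_i)=R(g,K',f')+R(g,K'',f'')$. Moreover, $\E\,\xi_i\,(f_i-f^\circ)(x_i)=0$.
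With Theorem~\ref{thm:approx} we obtain, for some $C\lesssim1$,
\begin{equation}\label{eq:regret}
 \Sigma\le4\,\E R(g,K',f')+4\,\E R(g,K'',f'')+Cn\lambda\,.
\end{equation}
For $w:=\sum_ib_ik(x_i,\cdot)$ we have $\langle f,w\rangle-\frac\eta2\norm w_k^2\le\frac1{2\eta}\norm f_k^2$, and hence
\begin{equation}\label{eq:ogd}
 R(b,k,f)\le\frac{\norm f_k^2}{2\eta}+\frac\eta2\sum_ib_i^2\,k(x_i,x_i)\,.
\end{equation}

\emph{The fine scales.} Put $b_i:=(g_i^+-\xi_i^+)^+$ and $e_i:=c\,(M+|y_i|)$. Then
\[
 0\le b_i\le g_i^+\le b_i+\xi_i^+\,,\qquad b_i^2\le\phi_i^2\le B_i\,,\qquad g_i^-\le e_i\,,
\]
and we have $\E(\xi_i^++e_i\,|\,x_i)\lesssim c$ and $\E(e_i^2\,|\,x_i)\lesssim c^2$. Since $K''\geq0$ and
$g_ig_l\geq b_ib_l-g_i^+e_l-g_l^+e_i$,
\begin{equation}\label{eq:swap}
 R(g,K'',f'')\le R(b,K'',f'')+\sum_i(\xi_i^++e_i)\,|f''(x_i)|+\sum_lg_l^+U_l\,,
\end{equation}
where $U_l:=\eta\sum_{i\ne l}e_iK''(x_i,x_l)$. By \eqref{eq:fine}, the expectation of the middle term is
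$\lesssim nc\rho\le n\lambda$.

Given $z_l$, the variable $U_l$ is a sum of independent terms. By \eqref{eq:fine}, its conditional mean is
$\lesssim\eta nc\rho^2\le\rho$, so it is bounded by a deterministic number $\beta\lesssim\rho$. By \eqref{eq:diag} and
\eqref{eq:fine}, its conditional variance is $\lesssim\eta^2nc^2\cdot n\lambda\cdot\rho^2\le\eta_0^2\lambda$. The function
$\chi:=\beta e^dk_1(0,\cdot)$ satisfies $\beta\le\chi\le e^d\beta$ on $X$, and $\norm\chi_{K'}\lesssim1$. Therefore
\[
 g_l^+U_l\le\xi_l^+U_l+b_l(U_l-\beta)^++\beta g_l^+
 \le\xi_l^+U_l+b_l(U_l-\beta)^++\chi(x_l)e_l+\chi(x_l)g_l\,.
\]
On the right-hand side, the first and third terms have expectation $\lesssim c\rho\le\lambda$. By the Cauchy--Schwarz
inequality, the second has expectation $\lesssim\eta_0\sqrt{\lambda\,\E B_l}\le\lambda+\eta_0\E B_l$. The sum of the fourth
terms over $l$ equals $R(g,K',f'+\chi)-R(g,K',f')$.

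\emph{Conclusion.} Inserting these bounds into \eqref{eq:swap} and \eqref{eq:regret} gives, with a new $C\lesssim1$,
\[
 \Sigma\le4\,\E R(g,K',f'+\chi)+4\,\E R(b,K'',f'')+C(n\lambda+\eta_0\Sigma)\,.
\]
We apply \eqref{eq:ogd} and \eqref{eq:diag}, together with $\E g_i^2\lesssim v+\E B_i$ and $b_i^2\le B_i$. Since
$vm\rho^2=nc^2\rho^2\le n\lambda^2$,
\[
 \Sigma\lesssim\eta^{-1}+\eta\,nv\,m\rho^2+\eta\,n\lambda\,\Sigma+n\lambda+\eta_0\Sigma
 \lesssim\eta_0^{-1}n\lambda+\eta_0\Sigma\,.
\]
As $\Sigma$ is finite, a sufficiently small $\eta_0$ allows us to absorb the last term, and the assertion follows.
\end{proof}

We turn to the lower bounds. In all of them $P_X$ is the uniform distribution on $X$. Multiplying the responses by $a>0$
multiplies $M$, $\fs$ and the SVM solution by $a$, and excess risks by $a^2$. We may therefore assume that $M$ is a
constant, depending on $\alpha$ and $d$, that is as large as we need.

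Let $r:=\lfloor\alpha\rfloor+1$ and $h\in(0,1]$. If a smooth function $f$ has $L_2$-norm at most $A$ and its partial
derivatives of order $r$ have $L_2$-norm at most $Ah^{-r}$, then Plancherel's theorem gives
\begin{equation}\label{eq:besov}
 \norm f_{B^\alpha_{2,\infty}}\lesssim\sup_{j\geq0}\,2^{j\alpha}A\min\{1,(2^jh)^{-r}\}\le Ah^{-\alpha}\,.
\end{equation}
We fix a smooth $\vartheta:\R^d\to[0,1]$, $\vartheta\not\equiv0$, with support in $(0,1)^d$. For an integer $N\geq1$,
$u>0$ and $\omega=(\omega_a)\in\{0,1\}^{N^d}$, indexed by $a\in\{0,\dots,N-1\}^d$, let
$f_\omega(x):=u\sum_a\omega_a\vartheta(Nx-a)$. By \eqref{eq:besov},
\begin{equation}\label{eq:bumps}
 \norm{f_\omega}_{B^\alpha_{2,\infty}}\lesssim uN^\alpha\Big(N^{-d}\sum_a\omega_a\Big)^{1/2}\,.
\end{equation}
We use Assouad's lemma in the following form, see \cite[Theorem 2.12]{Tsybakov09}. If the Kullback--Leibler divergence
between the laws of the data is at most $\beta$ whenever $\omega,\omega'\in\{0,1\}^{N^d}$ differ in one coordinate, then every
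estimator of $\omega$ has, for some $\omega$, an expected Hamming error of at least $N^de^{-\beta}/4$. In the next lemma, $W$ is
the order of the curvature of the conditional risk.

\begin{Lemma}\label{lem:assouad}
Let $h\in(0,1]$ and $W\in[c,1]$ satisfy $Wh^\alpha\le c\min\{1,(mh^d)^{-1/2}\}$. Then $\cM_2\gtrsim h^{2\alpha}$ and
$\cM\gtrsim Wh^{2\alpha}$.
\end{Lemma}

\begin{proof}
Put $N:=\lceil1/h\rceil$, $u:=h^\alpha/2$, $w:=W/4$ and $T:=16\,c^{-1/(q-1)}$. For $t\in[0,u]$ we define
\[
 Q_t:=(1-w-p(t))\,\delta_{-1}+w\,\delta_u+p(t)\,\delta_T\,,\qquad
 p(t):=\frac{c(1-w)(1+t)-\tau w(u-t)}{\tau(T-t)+c(1+t)}\,.
\]
Since $wu\le c/8$, the numerator lies in $[c/2,3c/2]$. The denominator lies in $[T/4,T]$. Their derivatives are bounded
in modulus by $c+w$ and $1$, respectively. Hence
\[
 \frac c{2T}\le p(t)\le\frac{6c}T\le\frac3{16}\,,\qquad Q_t(\{-1\})\geq\frac12\,,\qquad|p'(t)|\le\frac{7W}T\,.
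\]
The definition of $p(t)$ is equivalent to $\int\psi(y-t)\,dQ_t(y)=0$, so the $\tau$-expectile of $Q_t$ is $t$. For
$q<\infty$ we have $\int|y|^q\,dQ_t\le1+6cT^{q-1}\le16^q$, and for $q=\infty$ we have $T=16$. By \eqref{eq:bumps}, the
distributions $P_\omega$ given by $P_\omega(\cdot|x):=Q_{f_\omega(x)}$ thus belong to $\cP$.

For $t,t'\in[0,u]$, the $\chi^2$-divergence of $Q_t$ from $Q_{t'}$ is at most
$(7Wu/T)^2(2T/c+2)\lesssim W^2u^2/(cT)$. Since $n/(cT)=m/(16c^2)$, neighbouring $\omega,\omega'$ satisfy
\[
 \mathrm{KL}(P_\omega^n,P_{\omega'}^n)\lesssim nN^{-d}\,\frac{W^2u^2}{cT}\le\frac{mh^d\,W^2h^{2\alpha}}{c^2}\le1\,.
\]
Given an estimator $f_D$, choose $\hat\omega$ such that $f_{\hat\omega}$ is closest to $f_D$ in $L_2$ on each of the $N^d$ cubes.
Every wrong coordinate of $\hat\omega$ contributes at least $u^2N^{-d}\norm\vartheta_{L_2}^2/4$ to
$\norm{f_D-f_\omega}_{L_2(P_X)}^2$. Assouad's lemma gives
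\begin{equation}\label{eq:L2low}
 \max_\omega\ \E_{D\sim P_\omega^n}\norm{f_D-f_\omega}_{L_2(P_X)}^2\gtrsim u^2\,.
\end{equation}
Finally, $s\mapsto\int L_\tau(y,s)\,dQ_t(y)$ is convex and minimal at $t$. Because of the atom at $u$, its second derivative on
$(0,u)$ is at least $2\tau w\geq w$. If $\tilde f_D$ is $f_D$ truncated to $[0,u]$, then under $P_\omega$ we therefore have
$\ex(f_D)\geq\ex(\tilde f_D)\geq\frac w2\norm{\tilde f_D-f_\omega}_{L_2(P_X)}^2$. It remains to apply \eqref{eq:L2low} to
$\tilde f_D$.
\end{proof}

\begin{Lemma}\label{lem:spikes}
If $nc\geq1$, then $\cM\gtrsim\min\{c,n^{-2\alpha/d}\}$.
\end{Lemma}

\begin{proof}
Put $N:=\lceil(2n)^{1/d}\rceil$ and $u:=\min\{1,N^{-\alpha}c^{-1/2}\}$, and consider the noise-free responses $y=f_\omega(x)$.
By \eqref{eq:bumps}, their distribution belongs to $\cP$ if $\omega$ lies in $\Omega:=\{\omega:\sum_a\omega_a\le3cN^d\}$.
We draw the $\omega_a$ independently of each other and of the $x_i$, with $\Pr(\omega_a=1)=c$. Let $E_a$ be the event that
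no $x_i$ lies in the $a$-th cube and that $\sum_{a'\ne a}\omega_{a'}\le2cN^d$. These two conditions are independent and each has
probability at least $1/2$, so $\Pr(E_a)\geq1/4$. The event $E_a$ does not involve $\omega_a$. On $E_a$ the data do not depend on
$\omega_a$, and $\omega\in\Omega$ because $cN^d\geq1$. For all $t\geq0$ and $s\in\R$ we have
\[
 c\,L_\tau(t,s)+(1-c)\,L_\tau(0,s)\geq c\tau t^2/2\geq ct^2/4\,.
\]
We apply this with $t=u\vartheta(Nx-a)$ and $s=f_D(x)$, integrate over the $a$-th cube, and sum over $a$. This gives
$\E\,\mathbf 1_\Omega(\omega)\,\ex(f_D)\geq cu^2\norm\vartheta_{L_2}^2/16$ for every estimator, and
$cu^2\asymp\min\{c,n^{-2\alpha/d}\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bounds follow from Lemma~\ref{lem:score}~ii), Theorems~\ref{thm:rates} and \ref{thm:sgd}, and \eqref{eq:calib}.

If $m\le1$, Lemma~\ref{lem:assouad} with $h=1$ and $W=c$ gives $\cM\gtrsim c$ and $\cM_2\gtrsim1$, which implies all lower
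bounds. Let $m>1$. The choice $h=m^{-1/(2\alpha+d)}$ and $W=c$ gives the lower bounds in i) and iii).

For ii) we distinguish two cases. If $c\le m^{-\alpha/d}$, we take $h=m^{-1/d}$ and $W=cm^{\alpha/d}$, and obtain
$\cM\gtrsim cm^{-\alpha/d}$. If $c>m^{-\alpha/d}$, we take $h=(c^2/m)^{1/(2\alpha+d)}$ and $W=1$. Then $mh^d\geq1$ and
$h^\alpha=c\,(mh^d)^{-1/2}$, so that $\cM\gtrsim r_n$. Since $nc\geq m>1$, Lemma~\ref{lem:spikes} applies as well, and
\[
 \cM\gtrsim\min\{r_n,cm^{-\alpha/d}\}+\min\{c,n^{-2\alpha/d}\}\geq\min\{c,r_n,\tilde r_n\}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We write $\hat f:=f_{D,\lambda,\gamma}$, $\gamma_0:=n^{-1/(2\alpha+d)}$, $s:=\log n$, $\nu:=\lceil s^2\rceil$ and
$\varepsilon:=e^{-s^2/4}$. Then $c\geq\gamma_0^\alpha$, and $\varepsilon$ decays faster than every power of $n$. Both
distributions used below have $|y|\le2\le M$. Comparing $\hat f$ with the zero function in \eqref{eq:svm} gives
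$\norm{\hat f}_\infty\le\norm{\hat f}_{k_\gamma}\le2n^{b/2}$. For large $n$, Lemma~\ref{lem:taylor} thus provides, for each cube
$Q\subset X$ of side length at most $\gamma$, a polynomial $p_Q$ of degree less than $\nu$ with
$\sup_Q|\hat f-p_Q|\le\varepsilon$.

\emph{Wide kernels.} Let $\gamma\geq\gamma_0$. Put $N:=\lceil1/\gamma_0\rceil$ and $u:=(\nu N)^{-\alpha}\le c$. Let
$\fs(x):=u\sin(4\pi\nu Nx^{(1)})$ on $X$, where $x^{(1)}$ is the first coordinate, and extend it to $\R^d$ by means of a fixed
smooth cut-off function. Its Besov norm is bounded by \eqref{eq:besov}. Let $y-\fs(x)$ take the values $c$ and $-\tau$ with
probability $1/2$ each. Then $\fs$ is the conditional expectile, $P\in\cP$, and the atom at $c$ gives
\[
 \ex(f)\geq\frac14\int_X\min\{|f-\fs|,c\}^2\,dx\,.
\]
Divide $X$ into cubes $Q$ of side length $1/N$. A segment that crosses $Q$ in the first coordinate direction consists of $2\nu$
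periods of $\fs$, and $p_Q$ does not change its sign on at least $\nu$ of them. On a third of each such period we have
$p_Q\fs\le0$ and $|\fs|\geq u/2$. Hence $|\clip{\hat f}-\fs|\geq u/2-\varepsilon\geq u/4$ on a set of measure at least $1/6$.
It follows that $\ex(\clip{\hat f})\gtrsim u^2\gtrsim s^{-4\alpha}\gamma_0^{2\alpha}$.

\emph{Narrow kernels.} Let $\gamma<\gamma_0$. Let $y\in\{0,1\}$ be independent of $x$ with $\Pr(y=1)=c$. Then $\fs=1/2$ on $X$,
and $P\in\cP$. For $A\subset X$ and $a\in X$ we define
\[
 \Delta(A):=\min\Big\{\tfrac12,\ \sup_A|\hat f-\tfrac12|\Big\}\,,\qquad U_a:=\{x\in X:\norm{x-a}_2\le\gamma s\}\,.
\]
Divide $X$ into cubes $Q$ of side length $1/N$, where now $N:=\lceil1/\gamma\rceil$. Markov's inequality states that a polynomial
$p$ of degree at most $\nu$ satisfies $\sup|p'|\le2N\nu^2\sup|p|$ on an interval of length $1/N$, see
\cite[Chapter 4]{DL93}. We apply it in each variable. It shows that $|p_Q-1/2|$ is at least half of its maximum over $Q$ on a
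subcube of side length $(4d\nu^2N)^{-1}$. On this subcube we have $|\clip{\hat f}-1/2|\geq\Delta(Q)/2-2\varepsilon$, and thus
$|\clip{\hat f}-1/2|^2\geq\Delta(Q)^2/4-\varepsilon$. For each $Q$, the points $a$ with $U_a\cap Q\ne\emptyset$ form a set of measure
$\lesssim s^dN^{-d}$. Therefore
\begin{equation}\label{eq:nikolskii}
 \norm{\clip{\hat f}-\fs}_{L_2(P_X)}^2+\varepsilon\gtrsim s^{-4d}N^{-d}\sum_Q\Delta(Q)^2
 \gtrsim s^{-5d}\int_X\Delta(U_a)^2\,da\,.
\end{equation}

Fix $a\in X$, and put $\Lambda:=n\lambda$,
\[
 \zeta_i:=(y_i-c)\,k_\gamma(x_i,a)\,\mathbf 1_{U_a}(x_i)\,,\qquad Z:=\sum_i\zeta_i-\Lambda\,,\qquad V:=\sum_i|\zeta_i|+\Lambda\,.
\]
We claim that
\begin{equation}\label{eq:local}
 \Delta(U_a)\geq|Z|/(2V)-\varepsilon\,.
\end{equation}
This is clear if $\Delta(U_a)=1/2$, because $|Z|\le V$. Otherwise $0<\hat f<1$ on $U_a$, and for $x_i\in U_a$ we have
$\psi(y_i-\hat f(x_i))\,k_\gamma(x_i,a)=\zeta_i/2-|\zeta_i|\,(\hat f(x_i)-1/2)$. We evaluate the first order condition
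\eqref{eq:foc}, now for $n$ observations, at $a$. For large $n$, the points outside $U_a$ contribute at most
$n(1+2n^{b/2})e^{-s^2}\le\Lambda\varepsilon$ in modulus. Hence $|Z|/2\le\Delta(U_a)V+\Lambda\varepsilon$, which gives
\eqref{eq:local}.

Let $\mu:=nc\gamma^d$. We show that
\begin{equation}\label{eq:ratio}
 \E(Z/V)^2\gtrsim s^{-2d}/(1+\mu)\,.
\end{equation}
If $\mu<s^{-2d}$, the expected number of indices with $y_i=1$ and $x_i\in U_a$ is at most $(2s)^d\mu\le1/2$ for large $n$. If there
is no such index, then $|Z|=V$, so \eqref{eq:ratio} holds. Now let $\mu\geq s^{-2d}$ and $\sigma^2:=\Lambda^2+\mu$. The $\zeta_i$ are
independent and centred, and $\sum_i\E|\zeta_i|^p\asymp\mu$ for $p=1,\dots,4$. Consequently,
\[
 \E Z^2\asymp\sigma^2\,,\qquad\E Z^4\lesssim\Lambda^4+\mu^2+\mu\lesssim s^{2d}\sigma^4\,,\qquad
 \E V^4\lesssim\Lambda^4+\mu^4+\mu\lesssim s^{2d}(1+\mu)^2\sigma^4\,.
\]
Two applications of the Cauchy--Schwarz inequality give $(\E Z^2)^2\le\E(Z/V)^2\,\sqrt{\E Z^4\,\E V^4}$, and \eqref{eq:ratio} follows.

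By \eqref{eq:local} we have $\Delta(U_a)^2+\varepsilon\geq(Z/V)^2/4$. Combining this with \eqref{eq:calib}, \eqref{eq:nikolskii} and
\eqref{eq:ratio}, we find
\[
 \E\,\ex(\clip{\hat f})+\varepsilon\gtrsim s^{-7d}\,\frac c{1+\mu}\gtrsim s^{-7d}\min\Big\{c,\frac1{n\gamma_0^d}\Big\}
 =s^{-7d}\gamma_0^{2\alpha}\,.
\]
For large $n$ the term $\varepsilon$ is negligible, and $\gamma_0^{2\alpha}=n^{-2\alpha/(2\alpha+d)}$.
\end{proof}

\end{document}
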